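# A Minkowski Duality for Lipschitz Positively Homogeneous Functions, with an Exact Chain Rule in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the correspondence between continuous sublinear functions and weak\* compact convex sets to all Lipschitz positively homogeneous functions on a normed space. Each such function has a unique dual object, a complex of sheaves with weak\* compact support. Up to a shift of degree, these are exactly the compactly supported complexes with a compactly supported convolution inverse. In finite dimensions the duality also covers upper semicontinuous functions, and every continuous positively homogeneous map has an adjoint that satisfies an exact chain rule. These adjoints are exactly the integral kernels that preserve convolution. As an application, again in finite dimensions, we obtain a Gordan theorem and a multiplier rule for locally Lipschitz problems with inequality and equality constraints. They require neither convex approximations nor constraint qualifications.

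**Key words:** Minkowski duality; MSL functions; Convolution of sheaves; Nonlinear adjoint; Necessary optimality condition

## 1. Introduction and dual characterization

Castellani proved in [5] that every proper positively homogeneous function vanishing at the origin is a minimum of sublinear functions (an MSL function). For a Lipschitz function on a normed space, these can be taken to be support functions of weak\* compact convex sets. This representation, like the exhausters of [6], lacks some of the main features of the classical duality of Minkowski and Hörmander [9]. The family of sets is not determined by the function, it may have to be uncountable, and optimality conditions must be tested for every choice of its members.

We look for a dual object that is unique and has an exact calculus. If sums of functions are to correspond to Minkowski sums, this object cannot be a set, because $A+A'=\{0\}$ forces $A$ to be a point. We show that it can be a complex of sheaves, with convolution in place of Minkowski addition. The main results are Theorem 3, the duality for Lipschitz functions on an arbitrary normed space, and Theorem 4, the duality for continuous maps between finite dimensional spaces. Both rest on Theorems 1 and 2, which treat functions in finite dimensions.

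We first fix the notation. $X$ is a real normed space, $X^*$ is its dual with the weak\* topology, and $\mathbb B_r$ is the closed ball of radius $r$ in $X^*$. The support function of $A\subseteq X^*$ is $\sigma(\cdot,A)$. For $x\in X$ and $s\in\mathbb R$ we put
$$\Pi(x,s):=\{y\in X^*:\langle y,x\rangle\ge s\}.$$
We fix a field $k$. Reduced singular homology with coefficients in $k$ is denoted by $\widetilde H_j$. Thus $\widetilde H_{-1}(U)\neq0$ if and only if $U$ is empty.

For a locally compact Hausdorff space $M$, let $\mathrm{Sh}(M)$ be the $\infty$-category of sheaves on $M$ with values in the derived category of $k$. We call its objects complexes. If $M$ is locally closed in a Euclidean space, this is the usual unbounded derived category of sheaves of $k$-vector spaces, and isomorphisms can be tested on stalks. Only Theorem 3 and Remark 2 need more general spaces.

For a locally closed $S\subseteq M$, $k_S$ is the constant sheaf on $S$ extended by zero. The complex of compactly supported cohomology of $F|_S$ is $\Gamma_c(S;F)$, or $\Gamma_c(S)$ for constant coefficients. To *integrate out* a variable means to apply the derived proper direct image $\pi_!$, where $\pi$ is the projection that forgets this variable. We freely use base change, the projection and Künneth formulas, and the distinguished triangle
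$$\Gamma_c(M\setminus S;F)\to\Gamma_c(M;F)\to\Gamma_c(S;F)\qquad(S\text{ closed});$$
see [12, 19]. We also use
$$\Gamma_c(\mathbb R^n)\cong k[-n],\qquad \Gamma_c([0,1)\times M)=0. \tag{1}$$

Let $\mathrm{Sh}_c(X^*)$ be the union of the categories $\mathrm{Sh}(\mathbb B_r)$. On $\mathrm{Sh}_c(X^*)$, and on all of $\mathrm{Sh}(X^*)$ when $\dim X<\infty$, the *convolution* $F*G$ is the proper direct image of $F\boxtimes G$ under addition. Its unit is $k_{\{0\}}$, and it commutes with proper direct images under linear maps. A complex $F$ is *invertible* in one of these categories if $F*G\cong k_{\{0\}}$ for some $G$ in that category.

DEFINITION 1. *A complex $F$ in one of these categories is a* body *if $\Gamma_c(X^*;F)\cong k$ and, for all $x$ and $s$,*
$$\Gamma_c(\Pi(x,s);F)=0\quad\text{or}\quad\Gamma_c(X^*\setminus\Pi(x,s);F)=0 .$$
*Its* support function *is*
$$\sigma(x,F):=\sup\{s:\Gamma_c(\Pi(x,s);F)\ne0\},\qquad\sup\emptyset:=-\infty .$$

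The alternative says that the restriction $\Gamma_c(X^*;F)\to\Gamma_c(\Pi(x,s);F)$ is an isomorphism whenever its target is nonzero. If $A$ is nonempty, compact and convex, then $k_A$ is a body with support function $\sigma(\cdot,A)$.

From now until Theorem 3, $X$ has finite dimension $n$. Let $\mathcal U(X)$ be the set of upper semicontinuous positively homogeneous functions $p:X\to\mathbb R\cup\{-\infty\}$ with $p(0)=0$. Their negatives are the lower semicontinuous functions in the class considered in [5].

Let $B$ be locally closed in a Euclidean space. A *family* over $B$ is an upper semicontinuous function $P$ on $B\times X$ with $P(b,\cdot)\in\mathcal U(X)$ for all $b$. We define
$$\mathcal D(P):=\pi_!\,k_{\{(b,x,y)\,:\,\langle y,x\rangle\le P(b,x)\}}[n]\in\mathrm{Sh}(B\times X^*), \tag{2}$$
where $\pi$ forgets $x$. When $B$ is a point, this gives the *dual complex* $\mathcal D(p)$ of $p\in\mathcal U(X)$.

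This construction has several antecedents. Pukhlikov and Khovanskii [14] represented differences of polytopes by integer-valued functions that are invertible under convolution, and Bröcker [4] studied the semialgebraic analogue. Complexes attached to piecewise linear support functions occur in toric geometry [7]. Formula (2) and the inversion argument in Lemma 1 are a homogeneous form of the Fourier transforms of Sato [12] and Tamarkin [16]. Vichery [18] used the latter transform to compute the homological subdifferential of a positively homogeneous function. Continuous functions are known to give invertible objects in Tamarkin's setting [15, Proposition 3.1].

Invertible constructible complexes are studied by Benchoufi [3]. Bai and Hu [2] also report a computation by Bai and Burklund of a Picard groupoid for convolution in finite dimensions. We have not seen that computation. It may contain Theorem 2, for which we therefore claim no priority. To our knowledge, the characterization by half-spaces in Theorem 1, and Theorems 3, 4 and 6, are new.

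For $K\in\mathrm{Sh}(B\times X^*)$, let $K_b$ be its restriction to $\{b\}\times X^*$. Define $\widehat K\in\mathrm{Sh}(B\times X\times\mathbb R)$ by pulling $K$ back to the closed set $\{(b,y,x,s):\langle y,x\rangle\ge s\}$ and integrating out $y$. Its stalk at $(b,x,s)$ is $\Gamma_c(\Pi(x,s);K_b)$.

LEMMA 1. *Suppose that every $K_b$ is a body and that integrating out $y$ from $K$ gives $k_B$. Then $P(b,x):=\sigma(x,K_b)$ is a family, and*
$$\widehat K\cong k_{\{s\le P(b,x)\}},\qquad K\cong\mathcal D(P). \tag{3}$$

*Proof.* Restriction to the closed set above gives a morphism $u:k_{B\times X\times\mathbb R}\to\widehat K$. On each stalk, either $u$ is an isomorphism or its target is zero. Hence $\widehat K$ is a sheaf in degree zero and $\widehat K\cong k_S$, where $S$ is the support of the section $u(1)$. In particular, $S$ is closed.

Restriction to $\Pi(x,s)$ factors through $\Pi(x,s')$ for $s'<s$. Thus $S$ is stable under decreasing $s$, so it is the hypograph of $P$, and $P$ is upper semicontinuous. By definition, $P(b,\cdot)$ is positively homogeneous and $P(b,0)=0$. Homogeneity and semicontinuity at the origin exclude the value $+\infty$.

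Now pull $\widehat K$ back by $(b,x,y)\mapsto(b,x,\langle y,x\rangle)$ and integrate out $x$. Since $\widehat K\cong k_S$, the result is $\mathcal D(P)[-n]$. By base change, the same result is obtained by pulling back $K$, in the variables $(b,y')$, to
$$\{(b,y,y',x):\langle y'-y,x\rangle\ge0\}$$
and integrating out $x$ and $y'$. The $x$-fibre of this set is a closed half-space if $y'\ne y$, and it is $X$ if $y'=y$. By (1), integrating out $x$ amounts to tensoring with $k_{\{y'=y\}}[-n]$. Integrating out $y'$ then gives $K[-n]$. □

LEMMA 2. *For every family $P$, the complex $K=\mathcal D(P)$ satisfies the assumptions of Lemma 1, and $\sigma(x,K_b)=P(b,x)$.*

*Proof.* The $y$-fibre of the set in (2) is empty or a closed half-space when $x\neq0$, and it is $X^*$ when $x=0$. Integrating out first $y$ and then $x$ therefore gives $k_B$.

Fix $b$, $x\ne0$ and $s$, and put $p:=P(b,\cdot)$. Let $S$ be $\Pi(x,s)$ or its complement. Then
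$$\Gamma_c(S;K_b)=\Gamma_c(\{(z,y)\in X\times S:\langle y,z\rangle\le p(z)\})[n].$$
We project this set to the variable $z$. If $z\notin\mathbb Rx$, the fibre is empty or has a closed half-line as a direct factor, so it contributes nothing by (1). It remains to consider $z=tx$.

Let $s>p(x)$ and $S=\Pi(x,s)$. The fibre is empty for $t>0$, and it is empty or a closed half-space for $t\le0$. Hence $\Gamma_c(S;K_b)=0$.

Let $s\le p(x)$ and $S=X^*\setminus\Pi(x,s)$. For $t<0$ the fibre is $\{y:-p(-x)\le\langle y,x\rangle<s\}$, which contributes nothing. For $t\ge0$ it is all of $S$. Hence
$$\Gamma_c(S;K_b)=\Gamma_c([0,\infty)\times S)[n]=0 .$$
So $K_b$ is a body with support function $p$. □

THEOREM 1. *Let $X$ be finite dimensional. The map $p\mapsto\mathcal D(p)$ is a bijection from $\mathcal U(X)$ onto the isomorphism classes of bodies in $\mathrm{Sh}(X^*)$, with inverse $F\mapsto\sigma(\cdot,F)$. Moreover, for $p,q\in\mathcal U(X)$:*

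*(i) $\mathcal D(p+q)\cong\mathcal D(p)*\mathcal D(q)$;*

*(ii) there is a distinguished triangle*
$$\mathcal D(\max\{p,q\})\to\mathcal D(p)\oplus\mathcal D(q)\to\mathcal D(\min\{p,q\});$$

*(iii) for all $y\in X^*$ and $j\in\mathbb Z$,*
$$H^{-j}(\mathcal D(p))_y\cong\widetilde H_{j-1}(\{x:p(x)<\langle y,x\rangle\});$$

*(iv) a nonempty compact convex set $A$ contains the support of $\mathcal D(p)$ if and only if*
$$p(x+z)\le p(x)+\sigma(z,A)\quad\text{for all }x,z\in X .$$

*Proof.* The bijection follows from Lemmas 1 and 2.

(i) The Künneth formula gives $\Gamma_c(X^*;\mathcal D(p)*\mathcal D(q))\cong k$. Fix $x\neq0$, and let $F,G\in\mathrm{Sh}(\mathbb R)$ be the proper direct images of $\mathcal D(p),\mathcal D(q)$ under $\langle\cdot,x\rangle$. Put $e_-:=k_{(-\infty,0]}$ and $e_+:=k_{(0,\infty)}$. Then
$$e_-*e_-\cong e_-,\qquad e_+*e_+\cong e_+[-1].$$

The stalk of $F*e_-$ at $s$ is $\Gamma_c([s,\infty);F)$, which vanishes for $s>p(x)$. The same holds for $G$ and $q$. Therefore $F*G*e_-\cong(F*e_-)*(G*e_-)$ has zero stalks for $s>p(x)+q(x)$.

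The stalk of $F*e_+$ at $s$ is $\Gamma_c((-\infty,s);F)$, which vanishes for $s\le p(x)$. In the same way, $F*G*e_+$ has zero stalks for $s\le p(x)+q(x)$. Thus $\mathcal D(p)*\mathcal D(q)$ is a body with support function $p+q$.

(ii) In (2), maximum and minimum correspond to the union and the intersection of two closed sets. The claim is the Mayer–Vietoris triangle.

(iii) Let $U:=\{x:p(x)<\langle y,x\rangle\}$. The stalk is $\Gamma_c(X\setminus U)[n]$, which is the cone of $\Gamma_c(U)[n]\to\Gamma_c(X)[n]$. By Poincaré duality, this morphism is the augmentation of the chain complex of $U$.

(iv) Suppose that $A$ contains the support, and let $s>p(x)$. We have
$$A\cap\Pi(x+z,s+\sigma(z,A))\subseteq A\cap\Pi(x,s).$$
So the restriction from $X^*$ to the first set factors through $\Gamma_c(\Pi(x,s);\mathcal D(p))=0$. This gives $p(x+z)<s+\sigma(z,A)$, and the inequality follows.

Conversely, assume the inequality and let $y\notin A$. Choose $z$ with $\sigma(z,A)<\langle y,z\rangle$. Along each line with direction $z$, the function $p-\langle y,\cdot\rangle$ is nonincreasing and tends to $-\infty$. The line therefore meets $\{p\ge\langle y,\cdot\rangle\}$ in a closed half-line or not at all. By (1), the stalk at $y$ vanishes. □

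REMARK 1. By (iii), $H^0(\mathcal D(p))$ is nonzero exactly on the subdifferential $\{y:\langle y,\cdot\rangle\le p\}$. By (iv), the support of $\mathcal D(p)$ lies in $\mathbb B_r$ if and only if $p$ is finite and Lipschitz with constant $r$. In that case $\sup_x(p(x+z)-p(x))$ is the Clarke derivative of $p$ at $0$ in the direction $z$. So the convex hull of the support is the Clarke subdifferential at $0$; compare [18, Theorem 3.20].

EXAMPLE 1. A nonempty open convex subset of $X^*$ has the same compactly supported cohomology as $X^*$. Definition 1 therefore gives $\mathcal D(-\|\cdot\|)\cong k_{\operatorname{int}\mathbb B_1}[n]$. Similarly, using (i), the function $|x_1|-|x_2|$ on $\mathbb R^2$ has dual complex $k_{[-1,1]\times(-1,1)}[1]$.

We next show that the half-space condition follows from invertibility, with no constructibility assumption. The passage to graded modules in the proof follows an idea of Vaintrob [17]; see also [15].

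THEOREM 2. *Let $X$ be finite dimensional. A complex $F\in\mathrm{Sh}(X^*)$ is invertible if and only if $F\cong\mathcal D(p)[d]$ for a continuous positively homogeneous $p:X\to\mathbb R$ and an integer $d$. The pair $(p,d)$ is unique.*

*Proof.* If $p$ is continuous, $\mathcal D(-p)$ is an inverse of $\mathcal D(p)$. Uniqueness holds because $\Gamma_c(X^*;F)$ determines $d$, and Theorem 1 then determines $p$.

Suppose that $F*G\cong k_{\{0\}}$. By the Künneth formula, after opposite shifts we have $\Gamma_c(X^*;F)\cong\Gamma_c(X^*;G)\cong k$. It suffices to show that $F$, and by symmetry $G$, is a body. Their support functions are then upper semicontinuous and have sum zero, so they are finite and continuous. Fix $x\ne0$.

*Step 1: graded modules.* Let $R:=k[t^c:c\ge0]$ be the monoid algebra of $[0,\infty)$, graded by $\mathbb R$. A graded $R$-module is a family of vector spaces $M_s$ with compatible maps $M_s\to M_{s'}$ for $s\le s'$. We write $M_\infty$ for their direct limit, and call $M$ torsion-free if all these maps are injective.

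A finitely generated torsion-free graded module is free, as one sees by choosing a basis adapted to the finite flag $(M_s)$. Hence every torsion-free graded module is flat. For two such modules, $M\otimes_RN$ is torsion-free and
$$(M\otimes_RN)_s=\sum_{a\in\mathbb R}M_a\otimes N_{s-a}\subseteq M_\infty\otimes N_\infty . \tag{4}$$
For $a\in[-\infty,\infty)$, let $R_{>a}$ be the torsion-free module equal to $k$ in degrees $s>a$ and to zero elsewhere. By (4), $R_{>a}\otimes_RR_{>b}\cong R_{>a+b}$.

*Step 2: convolution becomes a tensor product.* Since $\Gamma_c$ has finite cohomological dimension, we can represent $F$ and $G$ by complexes of c-soft sheaves, and we can compute $\Gamma_c$ with any complex of acyclic sheaves. Let $M_s$ and $N_s$ be the complexes of sections of $F$ and $G$ with compact support in $\{y:\langle y,x\rangle<s\}$. They form complexes $M$ and $N$ of torsion-free graded modules.

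The set $O_s:=\{(y,y'):\langle y+y',x\rangle<s\}$ is the union of the products
$$Q_a:=\{y:\langle y,x\rangle<a\}\times\{y':\langle y',x\rangle<s-a\}.$$
On a product of open sets, the sheaves $F^i\boxtimes G^j$ have no higher compactly supported cohomology, and their compactly supported sections are the tensor products of those of the factors. If $a_1<\dots<a_l$, the intersection of $Q_{a_l}$ with $Q_{a_1}\cup\dots\cup Q_{a_{l-1}}$ is again such a product.

The Mayer–Vietoris sequence and passage to the directed union now show that these sheaves are acyclic on $O_s$. They also show that every compactly supported section on $O_s$ is a finite sum of compactly supported sections on the sets $Q_a$. Hence (4) computes $\Gamma_c(X^*\setminus\Pi(x,s);F*G)$, compatibly with increasing $s$. Writing $H$ for total cohomology, we obtain $H(M\otimes_RN)\cong R_{>0}$.

The terms and the boundaries of $M$ are flat. Under this assumption the algebraic Künneth theorem [20, Theorem 3.6.3] says that the natural map
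$$H(M)\otimes_RH(N)\longrightarrow H(M\otimes_RN)\cong R_{>0} \tag{5}$$
is injective.

*Step 3: there is no torsion.* We have $H(M)_\infty\cong k$ and $H(M)_s=\varinjlim_{s'<s}H(M)_{s'}$. The maps $H(M)_s\to k$ therefore give an exact sequence
$$0\to W\to H(M)\to R_{>a}\to0$$
for some $a\in[-\infty,\infty)$. Every element of $W$ is killed by some $t^c$, and $W_s=\varinjlim_{s'<s}W_{s'}$. Likewise $H(N)$ maps onto some $R_{>b}$.

By (5), $R_{>a+b}$ is a quotient of a submodule of $R_{>0}$. Hence $a+b\ge0$, so $a$ and $b$ are finite.

Since $R_{>a}$ is flat, $W\otimes_RH(N)$ embeds in the left side of (5). It is a torsion module, so it is zero. Its quotient $W\otimes_RR_{>b}$ is then zero as well. But
$$(W\otimes_RR_{>b})_s=\varinjlim_{c\downarrow b}W_{s-c}=W_{s-b},$$
so $W=0$.

Thus $\Gamma_c(X^*\setminus\Pi(x,s);F)$ vanishes for $s\le a$, and maps isomorphically to $\Gamma_c(X^*;F)$ for $s>a$. This proves that $F$ is a body. □

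In infinite dimensions, formula (2) has no meaning. The duality nevertheless holds for all the functions covered by [5, Theorem 2].

THEOREM 3. *Let $X$ be any real normed space.*

*(i) A complex $F\in\mathrm{Sh}_c(X^*)$ is invertible in $\mathrm{Sh}_c(X^*)$ if and only if some shift of $F$ is a body.*

*(ii) The map $F\mapsto\sigma(\cdot,F)$ is an isomorphism from the group of isomorphism classes of bodies in $\mathrm{Sh}_c(X^*)$, under convolution, onto the additive group of Lipschitz positively homogeneous functions on $X$.*

*(iii) The bodies in $\mathrm{Sh}(\mathbb B_r)$ correspond to the functions that are Lipschitz with constant $r$.*

*Proof.* Fix $r$, and let $E$ range over the finite dimensional subspaces of $X$. Let $\mathbb B_r^E$ be the ball of radius $r$ in $E^*$, and let $F_E$ be the direct image of $F\in\mathrm{Sh}(\mathbb B_r)$ under the restriction map $\mathbb B_r\to\mathbb B_r^E$. The compact space $\mathbb B_r$ is the inverse limit of the spaces $\mathbb B_r^E$, and direct images give an equivalence
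$$\mathrm{Sh}(\mathbb B_r)\simeq\varprojlim_E\mathrm{Sh}(\mathbb B_r^E). \tag{6}$$

Indeed, an inverse limit of compact Hausdorff spaces is also their limit as locales [11, Chapter III]. Passing from a locale to its $\infty$-topos of sheaves preserves limits [13, Section 6.4.5]. Cofiltered limits of $\infty$-topoi are computed along direct images [13, Theorem 6.3.3.1]. Finally, sheaves with values in a presentable category $\mathcal C$ are the limit-preserving functors from $\mathcal C^{\mathrm{op}}$ to this $\infty$-topos, so the equivalence passes to our coefficients.

By proper base change, $F$ is a body if and only if every $F_E$ is a body. In that case $\sigma(\cdot,F_E)=\sigma(\cdot,F)|_E$.

Let $\mathcal G_E$ be the $\infty$-groupoid of pairs $(G,\alpha)$, where $G\in\mathrm{Sh}(\mathbb B_r^E)$ is a body and $\alpha:\Gamma_c(E^*;G)\to k$ is an isomorphism. By Remark 1 and Theorem 2, such a $G$ is invertible. Hence
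$$R\mathrm{Hom}(G,G)\cong R\mathrm{Hom}(k_{\{0\}},k_{\{0\}})\cong k .$$
So the automorphisms of $G$ are the nonzero scalars, with no higher homotopies, and they act simply transitively on the choices of $\alpha$. By Theorem 1 and Remark 1, $\mathcal G_E$ is therefore equivalent to the discrete set of positively homogeneous functions on $E$ with Lipschitz constant $r$. The transition maps are the restrictions of functions.

By (6), the corresponding groupoid of pairs on $\mathbb B_r$ is $\varprojlim_E\mathcal G_E$. The Lipschitz inequality involves only two points at a time, so this limit is the set of positively homogeneous functions on $X$ with Lipschitz constant $r$. This proves (iii) and the bijectivity in (ii).

Since $(F*G)_E\cong F_E*G_E$, Theorem 1(i) shows that a convolution of bodies is a body and that support functions add. The bodies corresponding to $p$ and $-p$ are thus inverse to each other. This proves (ii) and one implication of (i).

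Conversely, let $F$ be invertible, and shift it so that $\Gamma_c(X^*;F)\cong k$. Every $F_E$ is invertible and has the same global cohomology, so it is a body by Theorem 2. Hence $F$ is a body. □

REMARK 2. The use of $\infty$-categorical sheaves in Theorem 3 is essential. Let $\dim X=\infty$, and let $F$ correspond to $-\|\cdot\|$. Each stalk of $F$ is a filtered direct limit of stalks of the complexes $F_E$. By Example 1, these are concentrated in degree $-\dim E$, so the limit is zero. Thus $F$ is invertible although all its stalks vanish, and it becomes zero in the classical derived category. This is the phenomenon exhibited on the Hilbert cube in [13, Section 6.5.4].

We now pass from functions to maps. Let $X$ and $V$ be finite dimensional. A *kernel* $K\in\mathrm{Sh}(V^*\times X^*)$ transforms $F\in\mathrm{Sh}(V^*)$ into a complex $K(F)\in\mathrm{Sh}(X^*)$: one tensors $K$ with the pullback of $F$ and integrates out $\mu\in V^*$. In particular, $K(k_{\{\mu\}})=K_\mu$. Kernels are composed by tensoring and integrating out the middle variable, so that $(K\circ K')(F)\cong K(K'(F))$.

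DEFINITION 2. *A kernel $K$* preserves convolution *if $K(k_{\{0\}})\cong k_{\{0\}}$ and $K(F*G)\cong K(F)*K(G)$ naturally in $F$ and $G$. The* adjoint *of a continuous positively homogeneous map $\Phi:X\to V$ is the kernel $\Phi^*:=\mathcal D(P)$, where $P(\mu,x):=\langle\mu,\Phi(x)\rangle$.*

If $\Phi$ is linear, Lemma 1 shows that $\Phi^*$ is the constant sheaf on the graph of the transpose.

THEOREM 4. *Let $X$, $V$ and $V'$ be finite dimensional.*

*(i) If $\Phi:X\to V$ and $\Psi:V\to V'$ are continuous and positively homogeneous, and $p\in\mathcal U(V)$, then*
$$\mathcal D(p\circ\Phi)\cong\Phi^*(\mathcal D(p)),\qquad(\Psi\circ\Phi)^*\cong\Phi^*\circ\Psi^* .$$

*(ii) The map $\Phi\mapsto\Phi^*$ is a bijection from the continuous positively homogeneous maps $X\to V$ onto the isomorphism classes of kernels on $V^*\times X^*$ that preserve convolution.*

*Proof.* (i) Let $P$ be a family on $B\times V$, and apply $\Phi^*$ to $K:=\mathcal D(P)$, keeping $b$ as a parameter. This means pulling $K$ back to
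$$\{(b,\mu,x,y):\langle\mu,\Phi(x)\rangle\ge\langle y,x\rangle\},$$
integrating out $\mu$ and $x$, and shifting by $\dim X$. Integrating out $\mu$ gives the pullback of $\widehat K$ by $(b,x,y)\mapsto(b,\Phi(x),\langle y,x\rangle)$. By (3), this is the constant sheaf on $\{\langle y,x\rangle\le P(b,\Phi(x))\}$. The final result is therefore the dual complex of the family $P(b,\Phi(x))$.

Taking $B$ to be a point gives the first formula. Taking $B=V'^*$ and $P(b,v)=\langle b,\Psi(v)\rangle$ gives the second.

(ii) The map is injective, because $\langle\mu,\Phi(x)\rangle=\sigma(x,(\Phi^*)_\mu)$.

We check that $\Phi^*$ preserves convolution. First, $\Phi^*(k_{\{0\}})=\mathcal D(0)\cong k_{\{0\}}$. Next, $\Phi^*(F*G)$ and $\Phi^*(F)*\Phi^*(G)$ are the transforms of $F\boxtimes G$ by two kernels on $(V^*\times V^*)\times X^*$. The first kernel is the pullback of $\Phi^*$ by addition in $V^*$. The second is the proper direct image of $\Phi^*\boxtimes\Phi^*$ under addition in $X^*$. By Lemma 2, the Künneth formula and Theorem 1(i), both satisfy the assumptions of Lemma 1, with the same family $\langle\mu_1+\mu_2,\Phi(x)\rangle$. They are therefore isomorphic.

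Conversely, let $K$ preserve convolution. Then $K_\mu*K_\nu\cong K_{\mu+\nu}$ and $K_0\cong k_{\{0\}}$. By Theorem 2,
$$K_\mu\cong\mathcal D(p_\mu)[d_\mu],$$
where $p_\mu$ is continuous and $(p_\mu,d_\mu)$ is additive in $\mu$. Every additive map $V^*\to\mathbb Z$ is zero, so each $K_\mu$ is a body.

Let $L\in\mathrm{Sh}(V^*)$ be obtained from $K$ by integrating out $y$. It is a sheaf with one-dimensional stalks, and we claim that it is constant. We have
$$\Gamma_c(X^*;K(F))\cong\Gamma_c(V^*;L\otimes F),$$
naturally in $F$. If $A\subset V^*$ is nonempty, compact and convex, then $k_A$ is invertible, and hence so is $K(k_A)$. Thus $\Gamma_c(A;L)$ has total cohomology of dimension one.

Choose a closed ball $C$ centred at $0$, so small that a generator of $L_0$ extends to a section on $C$. Then $\Gamma_c(C;L)\to L_0$ is an isomorphism. The restriction $k_{\mu+C}\to k_{\{\mu\}}$ is the convolution of $k_C\to k_{\{0\}}$ with $k_{\{\mu\}}$. By naturality and the Künneth formula, $\Gamma_c(\mu+C;L)\to L_\mu$ is an isomorphism for every $\mu$.

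Let $A$ be a translate of $\frac12C$. For each $\mu\in A$ we have $A\subseteq\mu+C$, so $\Gamma_c(A;L)\to L_\mu$ is nonzero and hence an isomorphism. A nonzero section on $A$ therefore trivializes $L|_A$. Thus $L$ is locally constant on $V^*$, and so it is constant.

Lemma 1 now gives $K\cong\mathcal D(P)$, where $P(\mu,x):=p_\mu(x)$ is upper semicontinuous. Since $P(-\mu,x)=-P(\mu,x)$, the function $P$ is continuous. Being additive in $\mu$, it is linear in $\mu$. Hence $P(\mu,x)=\langle\mu,\Phi(x)\rangle$ for a continuous positively homogeneous map $\Phi$. □

For locally Lipschitz, directionally differentiable maps between finite dimensional spaces, the derivative of a composition is the composition of the derivatives. Theorems 1 and 4 thus give a dual calculus for all such maps in which sums and compositions are governed by isomorphisms, with no regularity assumption.

## 2. Application to nonsmooth extremum problems

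The Gordan theorem and the optimality condition in [5] produce one multiplier for each choice of sublinear functions from the MSL representations. Dual complexes give statements that involve no such choice. Throughout this section $X$ has finite dimension $n$.

For a family $P$ over a compact set $B$, let $\mathcal N(P)\in\mathrm{Sh}(B)$ be the restriction of $\mathcal D(P)$ to $B\times\{0\}$. If $P(b,\cdot)=\sigma(\cdot,A_b)$ with $A_b$ compact and convex, its stalk at $b$ is nonzero exactly when $0\in A_b$. In general, (2) gives
$$H^i(B;\mathcal N(P))=H_c^{n+i}(\{(b,x):P(b,x)\ge0\}). \tag{7}$$
Define
$$M_j(P):=\{b\in B:\widetilde H_{j-1}(\{x:P(b,x)<0\})\neq0\}.$$
In particular, $b\in M_0(P)$ means that $P(b,\cdot)\ge0$.

LEMMA 3. *If $H^0(B;\mathcal N(P))\ne0$, then for some $j\in\{0,\dots,n\}$ the set $M_j(P)$ contains a nonempty compact set of covering dimension at least $j$.*

*Proof.* By Theorem 1(iii), the sheaf $G_j:=H^{-j}(\mathcal N(P))$ has nonzero stalks exactly on $M_j(P)$, and it is zero unless $0\le j\le n$. The hypercohomology spectral sequence gives an index $j$ with $H^j(B;G_j)\ne0$.

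Cohomology on $B$ commutes with filtered direct limits. So we may replace $G_j$ by a subsheaf generated by finitely many local sections. This subsheaf has a finite filtration whose quotients are each generated by one local section. Each quotient has the form $k_S$, with $S\subseteq M_j(P)$ locally closed in $B$.

For one of these sets, $H^j_c(S)\neq0$. Hence $S$ is nonempty and $\dim S\ge j$. Since $S$ is a countable union of compact sets, the countable sum theorem of dimension theory completes the proof. □

THEOREM 5. *Let $X$ be finite dimensional, and let $p_0,\dots,p_m:X\to\mathbb R$ be upper semicontinuous and positively homogeneous. Let $\Delta\subset\mathbb R^{1+m}$ be the unit simplex, and put $P(\lambda,x):=\sum_i\lambda_ip_i(x)$. The following are equivalent:*

*(i) the system $p_i(x)<0$, $i=0,\dots,m$, has no solution;*

*(ii) $H^0(\Delta;\mathcal N(P))\ne0$.*

*More precisely, if $\Omega$ is the solution set of the system, then $H^{-j}(\Delta;\mathcal N(P))\cong\widetilde H_{j-1}(\Omega)$ for all $j$.*

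*Proof.* The projection $\{P\ge0\}\to X$ is proper and has image $X\setminus\Omega$. Its fibres over the image are nonempty compact convex sets. Hence $\Gamma_c(\{P\ge0\})\cong\Gamma_c(X\setminus\Omega)$. Now use (7), and apply Theorem 1(iii) to $\max_ip_i$ at $y=0$. □

The stalk of $\mathcal N(P)$ at $\lambda$ is the stalk at $0$ of $\mathcal D(\lambda_0p_0)*\dots*\mathcal D(\lambda_mp_m)$. For sublinear functions, (ii) is therefore the classical condition that $0\in\sum_i\lambda_i\partial p_i(0)$ for some $\lambda\in\Delta$.

We now allow equality constraints and consider the problem
$$\min\{f_0(x):f_i(x)\le0\ (i\in I),\quad f_i(x)=0\ (i\in J)\}, \tag{8}$$
where $I$ and $J$ are finite and all the functions are locally Lipschitz. At a feasible point $\bar x$, let $I(\bar x)$ be the set of active inequality constraints, and put $m:=|I(\bar x)|+|J|$. Let $f:X\to\mathbb R^{1+m}$ have components $f_i$, $i\in\{0\}\cup I(\bar x)\cup J$. The set of normalized multipliers is
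$$\Lambda:=\{\lambda\in\mathbb R^{1+m}:|\lambda|=1,\ \lambda_i\ge0\text{ for }i\in\{0\}\cup I(\bar x)\},$$
where $|\cdot|$ is the Euclidean norm. The upper Dini derivative of the Lagrangian is
$$\ell(\lambda,v):=\limsup_{t\downarrow0}\frac{\langle\lambda,f(\bar x+tv)-f(\bar x)\rangle}{t}.$$
For small $t$, these quotients are uniformly Lipschitz in $(\lambda,v)$ on bounded sets. So $\ell$ is a continuous family over $\Lambda$.

THEOREM 6. *Let $X$ be finite dimensional, and let $\bar x$ be a local solution of (8). Let $P$ be $\ell$, or any other family over $\Lambda$ with $P\ge\ell$. Then:*

*(i) $H^0(\Lambda;\mathcal N(P))\ne0$;*

*(ii) there are an integer $j$ with $0\le j\le\min\{m,n\}$ and a nonempty compact set $\Lambda'\subseteq\Lambda$ of covering dimension at least $j$ such that*
$$\widetilde H_{j-1}(\{v:P(\lambda,v)<0\})\ne0\quad\text{for all }\lambda\in\Lambda'.$$

*Proof.* Since $\dim\Lambda=m$, statement (ii) follows from (i) and Lemma 3.

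Suppose that (i) fails. Put $U:=\{P<0\}$, let $\pi:\Lambda\times X\to X$ be the projection, and choose a nonzero class $\omega\in H^n_c(X)$. By (7), the class $\pi^*\omega$ comes from $H^n_c(U)$. It therefore comes from $H^n_c(U')$ for an open set $U'$ whose closure $N$ is a compact subset of $U$. We shall construct a continuous section $\gamma$ of $\pi$ that avoids $N$. Such a section is proper, so $\omega=\gamma^*\pi^*\omega=0$, which is a contradiction.

Choose a closed ball $O\subset X$ centred at $0$ with $N\subseteq\Lambda\times O$. We have $\ell<0$ on $N$. By compactness and the uniform Lipschitz property, the difference quotients defining $\ell$ are negative on $N$ for all small $t$. Fix such a $t$, small enough that the inactive constraints hold on $\bar x+tO$ and that $\bar x$ is optimal there. Put $g(v):=f(\bar x+tv)-f(\bar x)$, and choose $\delta>0$ such that
$$\langle\lambda,g(v)\rangle<-\delta\quad\text{for all }(\lambda,v)\in N. \tag{9}$$

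For $v\in O$, form $w(v)$ from $g(v)+(\delta,0,\dots,0)$ by replacing each coordinate indexed by $\{0\}\cup I(\bar x)$ with its positive part. Then $w(v)\ne0$. Otherwise $\bar x+tv$ would be feasible and would satisfy $f_0(\bar x+tv)\le f_0(\bar x)-\delta$.

Thus $\lambda(v):=w(v)/|w(v)|$ defines a continuous map from $O$ to $\Lambda$, and
$$\langle\lambda(v),g(v)\rangle=|w(v)|-\delta\lambda_0(v)>-\delta .$$
Extend $\lambda(\cdot)$ to $X$ by composing it with the radial retraction onto $O$. By (9), the section $\gamma(v):=(\lambda(v),v)$ avoids $N$. □

For $P=\ell$ the theorem gives an alternative. Either some Lagrangian has a nonnegative upper Dini derivative in every direction, or, for some $j\ge1$, a set of multipliers of dimension at least $j$ has descent cones with nonzero reduced homology in degree $j-1$.

REMARK 3. Choose a compact convex set $A_i$ from an MSL representation of the upper Dini derivative of each component $f_i$ of $f$ at $\bar x$. For $i\in J$, choose $A_i'$ in the same way for $-f_i$. Let $P(\lambda,\cdot)$ be the support function of
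$$A_\lambda:=\sum_i\max\{\lambda_i,0\}A_i+\sum_{i\in J}\max\{-\lambda_i,0\}A_i' .$$
Then $P\ge\ell$ and all descent cones of $P$ are convex. So $j=0$ in Theorem 6, and $0\in A_\lambda$ for some $\lambda\in\Lambda$.

When $J=\emptyset$, the system formed by the lower Dini derivative of $f_0$ and the upper Dini derivatives of the active constraints has no solution [5]. Theorem 5 then applies to it. Applying Theorem 5 to sublinear majorants instead recovers the multiplier rule of [5, Theorem 4] in finite dimensions.

The next example shows that every $j\in\{1,\dots,m\}$ is needed in Theorem 6, and that the bound on the dimension is sharp.

EXAMPLE 2. Fix $1\le j\le m$. Let $X$ consist of the pairs $(x,z)$, where $x=(x_0,\dots,x_j)$ has sum zero and $z=(z_{j+1},\dots,z_m)$. Consider the problem of minimizing $x_0-\max_lx_l$ subject to
$$x_i-\max_lx_l+|x|^2\le0\quad(1\le i\le j),\qquad z_i\le0\quad(j<i\le m).$$
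The objective vanishes at every feasible point, so the origin is a solution.

If $\lambda_i>0$ for some $i>j$, the descent cone of $\ell(\lambda,\cdot)$ is the strict hypograph of a continuous function, so it is contractible. Otherwise it is the product of $\mathbb R^{m-j}$ with the complement of the pointed convex cone
$$C_\lambda:=\{x:x_i=\max_lx_l\text{ whenever }\lambda_i>0\}.$$
If $C_\lambda$ contains some $c\ne0$, its complement is star-shaped about $-c$. We have $C_\lambda=\{0\}$ exactly when $\lambda_0,\dots,\lambda_j$ are all positive, and then the complement is homotopy equivalent to a sphere of dimension $j-1$. Hence $M_j(\ell)$ is an open cell of dimension $j$, and all the other sets $M_i(\ell)$ are empty.

## 3. Conclusion

We have shown that every Lipschitz positively homogeneous function on a normed space is the support function of a unique compactly supported body, and that these bodies are characterized, up to shift, by invertibility under convolution. In finite dimensions the duality extends to upper semicontinuous functions and to continuous maps. There it yields an exact chain rule, a theorem of the alternative and a multiplier rule.

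The closest approach in nonsmooth analysis is that of Vichery [18]. His homological subdifferential is defined for general continuous functions, but it is a set, and its sum rule is an inclusion. Keeping the whole complex is what makes our calculus exact. Theorem 5 and Lemma 3 follow the idea, developed for quadratic inequalities by Agrachev and Lerario [1], of computing the topology of a solution set from data on the space of multipliers. Theorem 6 belongs with the multiplier rules of Halkin [8] and Ioffe [10], which also use only first-order data at the solution, but it needs no linear or convex approximation of those data.

The duality does not cover functions that are neither upper nor lower semicontinuous, such as the one in [5, Example 1]. We have proved Theorems 4–6 only in finite dimensions, and their extension to Banach spaces is left open.
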